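\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\SMTS}{\textnormal{\textsc{SMTS}}}
\newcommand{\defproblem}[3]{\par\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textsc{#1}\newline\textbf{Input:} #2\\\textbf{Task:} #3\end{minipage}}\par\medskip}

\title{Cascading Majority Illusions:\\ An Efficient Approximation Scheme for Strict-Majority Target Sets in Planar Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent is under a majority illusion when more than half of its neighbours hold the minority opinion. If such agents adopt what they see, the illusion cascades. How few initial holders, or \emph{seeds}, does an opinion need in order to take over the network? This is target set selection with strict majority thresholds. It is very hard to approximate in general, and for planar networks the best ratio we are aware of is $\Oh(\sqrt n)$.

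We give an efficient polynomial-time approximation scheme ($\mathsf{EPTAS}$) for planar networks, assuming that all seeds cost the same and that every threshold exceeds half of the degree. The scheme runs in time $2^{\Oh(\eps^{-1}\log^3(1/\eps))}n^{\Oh(1)}$. It extends to $K_{3,t}$-minor-free graphs for each fixed $t$, and hence to every fixed surface. It also finds at most $(1+\eps)k$ seeds that convert at least as many agents as the best $k$ seeds. In the same setting, we decide in time $2^{\Oh(\sqrt k\log^2k)}n^{\Oh(1)}$ whether $k$ seeds can convert everybody.

These algorithms rest on a structural theorem: in such networks, a cascade from $k$ seeds never gets further than $\Oh(\log k+\log\log n)$ from them. The dependence on $n$ is tight. If ties also convert, or if one vertex is added to a planar network, the problem becomes $\mathsf{W}[1]$-hard in $k$, and so it has no $\mathsf{EPTAS}$ unless $\mathsf{FPT}=\mathsf{W}[1]$.
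\end{abstract}

\section{Introduction}

People judge how popular an opinion is by looking at their contacts. An opinion held by a few well-placed agents can therefore look like the majority view to many others. Lerman, Yan and Wu~\cite{LYW} named this the \emph{majority illusion}. Its detection and removal have since been studied algorithmically~\cite{Grandi,Source,JR,SS}.

Fioravantes, Lahiri, Lauerbach, Sabater, Sieper and Wolf~\cite{Source} ask for the fewest agents whose relabelling leaves nobody under illusion. Among other results, they give a $\mathsf{PTAS}$ for planar networks. Their problem is static, but its motivation is dynamic: a misled agent may switch sides and mislead its own neighbours, so that a small minority ends up with a large following. In this paper we study that cascade. We ask what the topology of a network allows a small minority to achieve, and whether the most influential small minority can be found efficiently.

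The standard tools for planar graphs do not apply directly. Baker's layering technique~\cite{Baker}, which is used in~\cite{Source}, needs local constraints, whereas a cascade can last for linearly many rounds. Bidimensionality~\cite{DH,FLRS} needs the treewidth to be bounded by a function of the optimum. We will see that two seeds can convert planar graphs of arbitrarily large treewidth.

\paragraph*{Related problem: target set selection.}
In \textsc{Target Set Selection}, every vertex $v$ has a threshold $\tau(v)$ and is converted once $\tau(v)$ of its neighbours are. The goal is to convert the whole graph from as few seeds as possible~\cite{KKT,Chen}. Illusion cascades correspond to the thresholds $\lfloor d(v)/2\rfloor+1$. In distributed computing, the solutions for majority thresholds are known as irreversible dynamic monopolies~\cite{Peleg}.

Chen~\cite{Chen} showed that, under a standard complexity assumption, the problem has no $2^{\log^{1-\eps}n}$-approximation, even for the thresholds $\lceil d(v)/2\rceil$. For the same thresholds, no ratio depending only on the optimum can be achieved in $\mathsf{FPT}$ time unless $\mathsf{FPT}=\mathsf{W}[\mathsf{P}]$~\cite{BCNS}. One additional vertex turns these thresholds into strict ones (see Section~\ref{sec:hard}), so strictness does not help in general graphs. On the positive side, graphs of treewidth $\omega$ admit an $n^{\Oh(\omega)}$ algorithm~\cite{BHLN}.

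On planar graphs the problem is $\mathsf{NP}$-hard~\cite{ER,DKS}, and it is hard when parameterised by outerplanarity~\cite{BS}. The $\mathsf{NP}$-hardness holds for thresholds above half of the degree, since $\tau(v)=d(v)$ gives \textsc{Vertex Cover}. Ehard and Rautenbach~\cite{ER} gave an $\Oh(\sqrt n)$-approximation for planar graphs with arbitrary thresholds. To our knowledge, no better ratio and no $\mathsf{FPT}$ algorithm in the solution size were known for strict majority thresholds on planar graphs of unbounded degree. Large degrees are the heart of the matter. When degrees are bounded, a classical counting argument shows that a constant fraction of the vertices must be seeds, and the separator method~\cite{LT} applies.

\paragraph*{Our Contribution.}
We call thresholds \emph{strict} if $\tau(v)>d(v)/2$ for all $v$. Our positive results assume strict thresholds, unit cost per seed, and a graph with no $K_{3,t}$ minor for some fixed $t$. This includes planar graphs ($t=3$) and the graphs embeddable on any fixed surface.

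Our main result is an $\mathsf{EPTAS}$ with running time $2^{\Oh(\eps^{-1}\log^3(1/\eps))}n^{\Oh(1)}$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:eptas}). It applies whether the goal is to convert all agents, a prescribed set of them, or a prescribed number. We also decide in time $2^{\Oh(\sqrt k\log^2k)}n^{\Oh(1)}$ whether $k$ seeds convert all agents (Theorem~\ref{thm:fpt}). Up to logarithmic factors in the exponents, these are the classical bounds for planar \textsc{Vertex Cover}.

Both algorithms come from Theorem~\ref{thm:structure}. It says that every non-seed converted by $k$ seeds has degree $k^{\Oh(1)}\log n$ and lies within distance $\Oh(\log k+\log\log n)$ of a seed. For two seeds, both bounds are attained by planar graphs (Proposition~\ref{prop:tight}). So a cascade is not local, but it is close enough to local that dynamic programming loses only a polynomial factor.

We begin with the limits of these results. The problem is $\mathsf{W}[1]$-hard in $k$ on planar graphs when ties convert. It is also $\mathsf{W}[1]$-hard with strict thresholds on planar graphs with one extra vertex, or with free seeds (Theorem~\ref{thm:hard}).

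\section{Preliminaries}

Graphs are simple, and $d(v)$ and $N(v)$ denote the degree and the neighbourhood of $v$. For a vertex set $Z$, we write $N(Z)$ for the vertices outside $Z$ that have a neighbour in $Z$. A vertex set is \emph{connected} if it induces a connected subgraph. Logarithms are binary. The input graph has $n\ge4$ vertices, and we put $\lambda=\log\log n\ge 1$. The integer $t\ge3$ is fixed, and hidden constants may depend on it.

Given integer thresholds $\tau$ and a set $S$ of seeds, the \emph{closure} $\cl(S)$ is obtained from $S$ by repeatedly adding any vertex $v$ that has at least $\tau(v)$ neighbours in the current set. We say that $S$ \emph{converts} $\cl(S)$.

\defproblem{Strict Majority Target Set (SMTS)}
{A graph $G=(V,E)$, integer thresholds with $\tau(v)>d(v)/2$ for all $v\in V$, and an integer $k$.}
{Decide whether some $S\subseteq V$ with $|S|\le k$ has $\cl(S)=V$.}

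A \emph{cascade} is a graph $H$ with a set $S\subseteq V(H)$ of seeds and a linear order of $V(H)$ that starts with $S$, such that every non-seed has more earlier than later neighbours. We denote it by $(H,S)$. If $\tau$ is strict, then $(G[\cl(S)],S)$ is a cascade in the order of conversion, and $\tau(v)\le d_H(v)$ for each of its non-seeds. A cascade remains one if we delete a final segment of the non-seeds, or if we turn further vertices into seeds and move them to the front. Every vertex of a cascade is joined to a seed by a path.

\paragraph*{Parameterised Complexity.}
A problem is in $\mathsf{FPT}$ for a parameter $k$ if it can be solved in time $f(k)n^{\Oh(1)}$ for a computable $f$. A $\mathsf{W}[1]$-hard problem is not in $\mathsf{FPT}$ unless $\mathsf{FPT}=\mathsf{W}[1]$. See~\cite{Book} for these notions and for nice tree decompositions.

\paragraph*{Structural Parameters.}
We use Menger's theorem and the following known facts.
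\begin{itemize}
\item[(F1)] There is a constant $\gamma=\gamma(t)$ such that every $K_{3,t}$-minor-free graph $J$ has at most $\gamma|V(J)|$ edges~\cite{Mader}.
\item[(F2)] If every vertex of a $K_{3,t}$-minor-free graph is within distance $\rho\ge1$ of a set of $q$ vertices, then the treewidth is $\Oh(\rho\sqrt q)$. This holds whenever an apex graph is excluded as a minor; see~\cite{FGT} and~\cite[Lemma~6]{IOU}.
\item[(F3)] Let $J$ have treewidth $\omega$ and let $B\subseteq V(J)$. Then $V(J)=P_1\cup P_2$, where $|P_1\cap P_2|\le\omega+1$, no edge joins $P_1\setminus P_2$ to $P_2\setminus P_1$, and each of these two differences contains at most $2|B|/3$ vertices of $B$~\cite[Chapter~7]{Book}.
\item[(F4)] In time $2^{\Oh(\omega)}n$ one can find a tree decomposition of width at most $2\omega+1$, or conclude that the treewidth exceeds $\omega$~\cite{Korhonen}.
\end{itemize}

\paragraph*{Approximation.}
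An $\mathsf{EPTAS}$ for a minimisation problem returns a solution of size at most $(1+\eps)$ times the optimum in time $f(1/\eps)n^{\Oh(1)}$. Running it with $\eps=1/(k+1)$ decides whether the optimum is at most $k$. Hence $\mathsf{W}[1]$-hardness in the solution size excludes an $\mathsf{EPTAS}$ unless $\mathsf{FPT}=\mathsf{W}[1]$.

\section{Nearby problems are hard}\label{sec:hard}

We reduce from \textsc{Planar Arc Supply}. Its input is a planar graph $J$, a demand $\zeta(u)\ge0$ for each vertex, and a nonempty list of pairs $(\alpha,\beta)$ of nonnegative integers for each edge $uv$. All numbers are given in unary. Choosing the pair $(\alpha,\beta)$ supplies $\alpha$ to $u$ and $\beta$ to $v$. The question is whether one pair can be chosen per edge so that every vertex receives at least its demand. This problem is $\mathsf{W}[1]$-hard parameterised by $|V(J)|+|E(J)|$~\cite{BLP}. We encode numbers by parallel paths of length two, as in~\cite{BHLN,BS}.

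\begin{theorem}\label{thm:hard}
Deciding whether $k$ seeds convert the whole graph is $\mathsf{W}[1]$-hard parameterised by $k$ in each of the following settings:
\begin{enumerate}
\item planar graphs with $\tau(v)=\lceil d(v)/2\rceil$;
\item graphs that become planar after deleting one vertex, with $\tau(v)=\lfloor d(v)/2\rfloor+1$;
\item planar graphs with $\tau(v)=\lfloor d(v)/2\rfloor+1$ and a given set of free seeds, which do not count towards $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with the first setting. A \emph{wire} between two vertices is a new vertex adjacent to exactly these two. Wires and leaves have threshold $1$.

For each $u\in V(J)$ create a \emph{hub} $h_u$ and a \emph{battery} $z_u$. For each edge $uv$ with list $(\alpha_1,\beta_1),\dots,(\alpha_m,\beta_m)$ create a \emph{choice path} $c_1\dots c_m$. Join $c_j$ to $h_u$ by $\alpha_j$ wires and to $h_v$ by $\beta_j$ wires. Attach leaves to $c_j$ until its degree is $2(\alpha_j+\beta_j+1)$. Let $W_u$ be one more than the number of wires now adjacent to $h_u$. Join $z_u$ to $h_u$ by $W_u$ wires, attach $W_u+2$ leaves to $z_u$, and attach $2\zeta(u)+1$ leaves to $h_u$. The resulting graph is planar, and
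\[
\tau(c_j)=\alpha_j+\beta_j+1,\qquad \tau(z_u)=W_u+1,\qquad \tau(h_u)=W_u+\zeta(u).
\]
Put $k=|V(J)|+|E(J)|$.

Suppose that some choice of pairs meets all demands. Take as seeds the batteries and the vertices $c_j$ of the chosen pairs. They convert their wires and then all hubs. The hubs convert all remaining wires. Each choice path is then converted outwards from its seed, and the leaves follow.

Conversely, suppose that at most $k$ seeds convert everything. A seed on a leaf can be moved to its neighbour, so assume that no leaf is a seed. Wires alone do not meet the threshold of a battery or of a vertex on a choice path. Hence every battery is a seed, every choice path contains exactly one seed, and there are no other seeds.

The converted part of a choice path is always an interval around its seed. So a non-seed $c_j$ has exactly one earlier neighbour on the path, and all its wires must be converted before it. If $c_j$ has a wire to $h_u$, this forces $h_u$ to be converted before $c_j$. Thus every neighbour of $h_u$ converted before $h_u$ is a wire to a seed. Exactly $W_u$ wires come from the battery, so the pairs chosen by the seeds supply at least $\zeta(u)$ to $u$.

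For the other two settings, give every vertex of even degree $d$ one additional neighbour that is a seed. Its strict majority threshold becomes $d/2+1$, so it again needs $d/2$ of its old neighbours. At vertices of odd degree the two rules agree. In the third setting, the additional neighbours are private leaves, declared to be free seeds. In the second, they are all the same vertex $z$. We attach more leaves to $z$ than it has other neighbours, and we increase $k$ by one. Every solution then contains $z$ or one of its leaves, and we may assume that it contains $z$.
\end{proof}

\section{Structural parameters of a cascade}

Under strict majority a wire transmits nothing. We now show that a $K_{3,t}$-minor-free graph has no small substitute for a large bundle of wires. The first lemma is the source of all logarithms of $n$ in this paper.

\begin{lemma}\label{lem:cut}
Let $J$ be a graph with at most $n$ vertices and no $K_{2,m}$ minor. Any two vertices $x,y$ of $J$ can be separated by deleting at most $3m^2\log n$ edges.
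\end{lemma}

\begin{proof}
We may assume that $J$ is connected. We maintain a partition $V(J)=L\cup M\cup R$ in which $L\ni x$ and $R\ni y$ are connected, and in which each of $L$ and $R$ has at most $m$ vertices with a neighbour in $M$. Initially $L=\{x\}$ and $R=\{y\}$.

Suppose that $M\neq\emptyset$. In $J[M]$ there are fewer than $m$ disjoint paths from $N(L)\cap M$ to $N(R)\cap M$, since $m$ such paths would form a $K_{2,m}$ minor together with $L$ and $R$. Let $U\subseteq M$ be a smallest set meeting all paths of this kind. By Menger's theorem, $|U|<m$. Let $M_L$ be the union of the components of $J[M\setminus U]$ that have a neighbour in $L$, and define $M_R$ likewise. These two sets are disjoint. By symmetry, assume that $|M_L|\le|M|/2$. Move all of $M\setminus M_L$ into $R$.

By the minimality of $U$, each of its vertices has a neighbour in $M_R$ or in the old $R$. Each component of $J[M\setminus U]$ outside $M_L\cup M_R$ has a neighbour in $U$, because $J$ is connected. So the new $R$ is connected. Its only vertices with neighbours in the new $M=M_L$ lie in $U$, so the invariant is restored. Every new edge between $L$ and $R$ joins $L$ to $U$, and there are at most $m^2$ of these.

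After at most $\lceil\log n\rceil$ rounds, $M$ is empty. At that point, at most $1+m^2\lceil\log n\rceil\le 3m^2\log n$ edges join $L$ to $R$.
\end{proof}

Let $(H,S)$ be a cascade and put $H^\circ=H-S$. For a non-seed $v$, let $s(v)$ be its number of neighbours in $S$. Define its \emph{gain} $g(v)$ as its number of later neighbours in $H^\circ$ minus its number of earlier neighbours in $H^\circ$. Write $g(Y)=\sum_{v\in Y}g(v)$. The definition of a cascade gives
\begin{equation}\label{eq:gain}
g(v)\le s(v)-1.
\end{equation}
An edge inside $Y$ contributes nothing to $g(Y)$, so
\begin{equation}\label{eq:boundary}
|g(Y)|\text{ is at most the number of edges of $H^\circ$ that leave }Y.
\end{equation}
This is a local form of the classical observation that a strict majority update shrinks the cut between the two opinions; see~\cite{Peleg}.

It helps to think of the edges of $H^\circ$ as carrying a unit of flow from their earlier to their later end. We call a non-seed $v$ a \emph{source} if $s(v)\ge2$ and \emph{remote} if $s(v)=0$. Only sources create flow, and every remote vertex absorbs some. There may be very many sources, but the next lemma shows that little of their flow can be collected in one place.

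\begin{lemma}\label{lem:flow}
Let $(H,S)$ be a cascade with $k\ge1$ seeds and at most $n$ vertices, where $H$ has no $K_{3,t}$ minor. Every connected set $Z$ of non-seeds satisfies
\[
-g(Z)\le K:=29\,t^4k^{10}\log n .
\]
\end{lemma}

\begin{proof}
All neighbourhoods and components in this proof are taken in $H^\circ$. Put $a=tk^2$. We grow $Z$ in steps, each of which adds at most $a$ sources. We then find a step that adds few remote vertices, and apply Lemma~\ref{lem:cut} to it.

\smallskip\noindent\textbf{Growing $Z$.}
Let $Z_0=Z$, and suppose that a connected set $Z_j$ has been defined. Consider disjoint paths in $H^\circ-Z_j$ from $N(Z_j)$ to sources. If $t$ of them ended in common neighbours of the same two seeds, they would form a $K_{3,t}$ minor with these seeds and $Z_j$. So there are at most $a$ disjoint paths of this kind, and some set $U_j$ of at most $a$ vertices outside $Z_j$ meets all of them.

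Let $C_j$ be the component of $H^\circ-U_j$ that contains $Z_j$, and put
\[
B_{j+1}=N(C_j)\subseteq U_j,\qquad Z_{j+1}=C_j\cup B_{j+1},\qquad I_j=Z_{j+1}\setminus Z_j .
\]
The set $Z_{j+1}$ is connected and contains $N(Z_j)$. Every edge that leaves it starts in $B_{j+1}$. Every source in $I_j$ lies in $B_{j+1}$, so~\eqref{eq:gain} gives
\begin{equation}\label{eq:slice}
g(Y)\le ak-|\{v\in Y: v\text{ is remote}\}|\qquad\text{for every }Y\subseteq I_j .
\end{equation}
Eventually $Z_j$ is a whole component of $H^\circ$, and then $g(Z_j)=0$.

\smallskip\noindent\textbf{Choosing a step.}
By~\eqref{eq:slice}, we have $-g(Z)\le-g(Z_1)+ak$. We are done if $g(Z_1)\ge0$. Otherwise there is a least $j\ge1$ with $g(I_j)>0$. For this $j$ we have $g(Z_j)\le g(Z_1)$, and hence
\begin{equation}\label{eq:step}
-g(Z)\le -g(Z_j)+ak .
\end{equation}
By~\eqref{eq:slice}, the set $I_j$ contains fewer than $ak$ remote vertices. So the graph $J=H^\circ[B_j\cup I_j]$ contains at most $ak+a$ of them.

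We claim that $J$ has no $K_{2,m}$ minor for $m=ak+a+tk\le3tk^3$. In such a minor, at least $tk$ of the $m$ branch sets on the large side would contain a neighbour of a seed. Then $t$ of them would be adjacent to the same seed, which gives a $K_{3,t}$ minor in $H$.

\smallskip\noindent\textbf{Cutting the step.}
The sets $B_j$ and $B_{j+1}$ are disjoint subsets of $V(J)$, each of size at most $a$. Apply Lemma~\ref{lem:cut} to every pair in $B_j\times B_{j+1}$, and let $F$ be the union of the resulting edge sets. Then $|F|\le3a^2m^2\log n$.

Let $Y$ consist of $Z_j$ and all vertices reachable from $B_j$ in $J-F$. The edges that leave $Z_j$ go from $B_j$ to $I_j$. The vertices of $Y\cap I_j$ are not in $B_{j+1}$, so they have no neighbours outside $Z_{j+1}$. Hence every edge that leaves $Y$ belongs to $J$, and therefore to $F$. By~\eqref{eq:boundary} and~\eqref{eq:slice},
\[
-g(Z_j)=-g(Y)+g(Y\cap I_j)\le|F|+ak .
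\]
Together with~\eqref{eq:step}, this gives $-g(Z)\le 27t^4k^{10}\log n+2tk^3\le K$.
\end{proof}

\begin{theorem}\label{thm:structure}
Let $(H,S)$ be a cascade with $k\ge1$ seeds and at most $n$ vertices, where $H$ has no $K_{3,t}$ minor. Then
\begin{enumerate}
\item every non-seed has degree $\Oh(k^{10}\log n)$;
\item every vertex is within distance $\Oh(\log k+\log\log n)$ of $S$;
\item $H$ has treewidth $\Oh\big(\sqrt k\,(\log k+\log\log n)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z$ be a non-seed, and delete all vertices later than $z$. In the remaining cascade, $-g(z)$ is the number of earlier neighbours of $z$ that are not seeds. Lemma~\ref{lem:flow} with $Z=\{z\}$ shows that $z$ has at most $k+K$ earlier neighbours. Its degree in $H$ is therefore less than $2(k+K)$. If the cascade arises from strict thresholds in a graph $G$, the same bound holds for its degree in $G$.

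For the second statement, let $z$ have distance $\rho\ge2$ from $S$, and let $A_j$ be the ball of radius $j$ around $z$ in $H$. For $j\le\rho-2$, the set $A_j$ is connected and consists of remote vertices. By~\eqref{eq:gain} and Lemma~\ref{lem:flow},
\[
|A_j|\le-g(A_j)\le K .
\]
For $1\le j\le\rho-2$, every edge that leaves $A_j$ has both ends in $A_{j+1}\setminus A_{j-1}$. Thus~\eqref{eq:boundary} and (F1) give
\[
|A_{j-1}|\le|A_j|\le-g(A_j)\le\gamma\,\big(|A_{j+1}|-|A_{j-1}|\big).
\]
So the balls grow by a factor of at least $1+1/\gamma$ every two steps. It follows that $(1+1/\gamma)^{\lfloor(\rho-2)/2\rfloor}\le K$, and hence $\rho=\Oh(\log K)$.

The third statement follows from the second and (F2).
\end{proof}

Among minor-closed classes, the degree bound holds exactly for those that exclude some $K_{3,t}$. Indeed, two vertices on the small side of $K_{3,n-3}$ convert the whole graph, including a third vertex of degree $n-3$. The dependence on $n$ cannot be improved either.

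\begin{proposition}\label{prop:tight}
For infinitely many $n$ there is a planar cascade with $n$ vertices and two seeds that has a non-seed of degree $\Omega(\log n)$, a vertex at distance $\Omega(\log\log n)$ from the seeds, and treewidth $\Omega(\log\log n)$.
\end{proposition}

\begin{proof}
Call the seeds $a$ and $b$. A \emph{$1$-link} from $u$ to $v$ is the edge $uv$. For $j>1$, a \emph{$j$-link} from $u$ to $v$ consists of the edge $uv$, a new vertex $w$ adjacent to $a$, and two $(j-1)$-links, one from $u$ to $w$ and one from $w$ to $v$. Order the vertices of a link recursively from $u$ to $v$. Each end has $j$ neighbours in the link. Each of the $2^{j-1}-1$ inner vertices has equally many earlier and later neighbours in the link, and is also adjacent to $a$.

Let $h\ge2$ and $c=3^h$. Take vertices $x_1,\dots,x_c,y_1,\dots,y_c$ in this order. Join consecutive ones by $j$-links, where $j$ runs through $1,2,\dots,c-1,c,c-1,\dots,1$. Make all these vertices adjacent to $a$, and make the $x_i$ adjacent to $b$. Add a complete ternary tree of height $h$ with leaves $y_1,\dots,y_c$, and join the vertices of each inner level by a path from left to right. The graph is planar: draw the $x_i$ and $y_i$ on a line, with the links and $a$ above it, and with $b$ and the tree below it.

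Order the inner tree vertices last, level by level from the leaves, and from left to right within a level. The vertex $x_i$ has $i+1$ earlier and $i$ later neighbours. The vertex $y_i$ has $c-i+2$ earlier and $c-i+1$ later neighbours. An inner tree vertex has at least three earlier and at most two later neighbours. So this is a cascade, and it has at most $2^{c+2}$ vertices.

The vertex $x_c$ has degree $2c+1$, and the root has distance $h+1$ from the seeds. The $\lfloor h/2\rfloor$ inner levels nearest to the leaves contain a $\lfloor h/2\rfloor\times\lfloor h/2\rfloor$ grid minor.
\end{proof}

To turn Theorem~\ref{thm:structure} into algorithms, we use a variant of the dynamic programme of Ben-Zwi et al.~\cite{BHLN}. A \emph{$D$-plan} in a graph with thresholds consists of disjoint vertex sets $X$ and $Y$ and a linear order on $Y$, such that every $v\in Y$ has $\tau(v)\le D$ and has at least $\tau(v)$ neighbours that lie in $X$ or earlier in $Y$. Then $X\cup Y\subseteq\cl(X)$, also in any supergraph with the same thresholds. Given profits $p(v)\in\mathbb{Z}_{\ge0}$, the \emph{cost} of the plan is $|X|$ and its \emph{value} is $p(X\cup Y)$. Throughout, running times suppress a factor polynomial in the bit length of the input numbers.

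\begin{lemma}\label{lem:dp}
Let $\omega,D\ge2$. In a graph of treewidth at most $\omega$, one can find, for every $b\le n$, a $D$-plan of maximum value among those of cost at most $b$, in total time $(\omega D)^{\Oh(\omega)}n^{\Oh(1)}$.
\end{lemma}

\begin{proof}
Use (F4) to compute a nice tree decomposition of width $\Oh(\omega)$ in which every edge is introduced exactly once. A state at a node records the following:
\begin{itemize}
\item which vertices of the bag are in $X$, in $Y$, or in neither;
\item the order of the bag vertices in $Y$;
\item for each bag vertex in $Y$, the number of introduced edges that join it to $X$ or to an earlier vertex, capped at $D$;
\item the number of forgotten vertices in $X$.
\end{itemize}
For each state we store the largest possible profit of the forgotten vertices in $X\cup Y$.

An introduced vertex receives a role and, if it is in $Y$, a position in the order and a zero counter. An introduced edge increments at most one counter. A vertex $v\in Y$ may be forgotten only if its counter is at least $\tau(v)$. At a join node we combine states with equal roles and orders, adding counters, costs and profits. This is correct because two linear orders that agree on their common elements have a common extension. There are $(\omega D)^{\Oh(\omega)}n$ states per node, and a join takes time quadratic in this number.
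\end{proof}

We will twice use the following estimate. For a fixed integer $i\ge1$ and any $x\ge2$,
\begin{equation}\label{eq:absorb}
x\,(\log x+\lambda)^i=\Oh(x\log^ix+\log n).
\end{equation}
Indeed, if $x\le\sqrt{\log n}$ then the left side is $\Oh(\log n)$, and otherwise $\lambda\le2\log x$.

\begin{theorem}\label{thm:fpt}
On $K_{3,t}$-minor-free graphs, \SMTS{} can be solved in time $2^{\Oh(\sqrt k\log^2k)}n^{\Oh(1)}$.
\end{theorem}

\begin{proof}
Assume that $k\ge4$, since smaller values can be handled by brute force. If $S$ is a solution, then $(G,S)$ is a cascade. By Theorem~\ref{thm:structure}, the treewidth of $G$ is at most some $\omega=\Oh(\sqrt k(\log k+\lambda))$, and every non-seed has threshold at most some $D=\Oh(k^{10}\log n)$.

We reject if (F4) reports that the treewidth exceeds $\omega$. Otherwise we apply Lemma~\ref{lem:dp} with unit profits, and accept if there is a $D$-plan of cost at most $k$ and value $n$. This takes time $2^{\Oh(\sqrt k(\log k+\lambda)^2)}n^{\Oh(1)}$. The claimed bound follows from~\eqref{eq:absorb} with $x=\sqrt k$.
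\end{proof}

\section{An \textsf{EPTAS} for planar graphs}

We continue to work with $K_{3,t}$-minor-free graphs. The bounds of Theorem~\ref{thm:structure} depend on $k$, which may now be large. We first remove this dependence by adding a few seeds. We then add a few more to cut the cascade along breadth-first layers, after which Baker's technique~\cite{Baker} applies. Both modifications take place only in the analysis.

The first step is a recursive division in the style of Lipton and Tarjan~\cite{LT} and Frederickson~\cite{Frederickson}. As in~\cite{FLRS}, we measure a piece by the part of the solution that it contains.

\begin{lemma}\label{lem:thin}
For $0<\eps\le1/2$ there are positive integers $\rho=\Oh(\log(1/\eps)+\lambda)$ and $D=(\eps^{-1}\log n)^{\Oh(1)}$ with the following property. Let $(H,S)$ be a cascade with at most $n$ vertices and no $K_{3,t}$ minor. Then there is a set $X$ with $S\subseteq X\subseteq V(H)$ and $|X|\le(1+\eps)|S|$, such that in $H$ every vertex is within distance $\rho$ of $X$, and every vertex outside $X$ has degree at most $D$.
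\end{lemma}

\begin{proof}
A \emph{piece} is a pair $(P,B)$ with $S\cap P\subseteq B\subseteq P\subseteq V(H)$, such that all neighbours of $P\setminus B$ lie in $P$. For every piece, $(H[P],B)$ is a cascade. By Theorem~\ref{thm:structure}, there is a constant $c\ge1$ such that the treewidth of $H[P]$ is at most $\sigma(q)-1$ whenever $q=|B|\ge1$, where $\sigma(q)=c\lambda q^{2/3}$. Put $\beta=15c\lambda$ and $r=3(\beta/\eps)^3$.

Start with the piece $(V(H),S)$. As long as some piece $(P,B)$ has $q=|B|>r$, apply (F3) to $H[P]$ and $B$. Replace the piece by $(P_1,B_1)$ and $(P_2,B_2)$, where $B_i=(B\cap P_i)\cup(P_1\cap P_2)$. These are again pieces. Since $\sigma(q)\le q/15$, the sizes $q_i=|B_i|$ satisfy
\[
q/3\le q_i\le 2q/3+\sigma(q)<q\qquad\text{and}\qquad q\le q_1+q_2\le q+2\sigma(q).
\]
In particular, the process terminates. By concavity, we also have $q_1^{2/3}+q_2^{2/3}\ge\big((1/3)^{2/3}+(2/3)^{2/3}\big)q^{2/3}\ge\frac65q^{2/3}$.

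We claim that the separators used within a piece with $q\ge r/3$ have total size at most $\eps q-\beta q^{2/3}$. If $q\le r$, no separator is used, and the bound is nonnegative by the choice of $r$. If $q>r$, induction bounds the total by
\[
\sigma(q)+\eps\big(q+2\sigma(q)\big)-\tfrac65\beta q^{2/3}\le\eps q-\beta q^{2/3},
\]
because $3\sigma(q)=\frac15\beta q^{2/3}$. This proves the claim.

Let $X$ consist of $S$ and all separators. Then $|X|\le(1+\eps)|S|$, trivially so if $|S|\le r$. Every vertex outside $X$ is a non-seed of some final piece $(P,B)$, where $B\subseteq X$ and $|B|\le r$, and it has the same degree in $H[P]$ as in $H$. By Theorem~\ref{thm:structure}, its degree is $\Oh(r^{10}\log n)$ and its distance from $B$ is $\Oh(\log r+\lambda)$.
\end{proof}

The second step needs a standard counting fact.

\begin{lemma}\label{lem:triples}
Let $J$ be a $K_{3,t}$-minor-free bipartite graph with sides $A$ and $B$, in which every vertex of $A$ has degree three. Then $|A|=\Oh(|B|)$.
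\end{lemma}

\begin{proof}
Build a graph $J'$ on $B$ by going through the vertices of $A$. Whenever the current vertex has two neighbours that are not yet adjacent in $J'$, join one such pair. The graph $J'$ is a minor of $J$, so by (F1) this happens at most $\gamma|B|$ times. The neighbourhood of every other vertex of $A$ is a triangle of $J'$. Since $J'$ is $2\gamma$-degenerate, it has at most $2\gamma^2|B|$ triangles. Each triangle is the neighbourhood of fewer than $t$ vertices of $A$.
\end{proof}

Choose a root in each component of $G$. The \emph{layer} of a vertex is its distance in $G$ from the root of its component. Write $V[i,j]$ for the set of vertices in layers $i$ to $j$. Adjacent vertices lie in equal or consecutive layers.

\begin{lemma}\label{lem:band}
Let $G$ be $K_{3,t}$-minor-free and let $H$ be a subgraph of $G$. Suppose that, in $H$, every vertex is within distance $\rho\ge1$ of a set $X\subseteq V(H)$. Put $w=4\rho+2$. Then there are sets $Z_i\subseteq V(H)$, for $i\in\mathbb Z$, with $\sum_i|Z_i|=\Oh(\rho^2|X|)$, such that no component of $H-(X\cup Z_i)$ meets both layer $i$ and layer $i+w$.
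\end{lemma}

\begin{proof}
Fix a spanning forest of $H$ whose trees are rooted at the vertices of $X$ and have depth at most $\rho$. Fix $i$, and consider $m$ disjoint paths in $H-X$ from layer $i$ to layer $i+w$.

On each path pick one vertex in each of the layers $i$, $i+2\rho+1$ and $i+w$. Call the forest paths from these vertices to their roots the \emph{tails} of the path. The three roots are distinct, and they lie in $X_i=X\cap V[i-\rho,i+w+\rho]$. Say that two paths \emph{conflict} if a tail of one meets the other. The tails of a path meet at most $3\rho$ other paths, so the conflict graph has average degree at most $6\rho$. We can therefore select at least $m/(6\rho+1)$ paths with no conflicts.

For each selected path, keep only the part of each tail that comes after its last vertex on that path. These parts contain the roots and avoid all selected paths. Those with the same root form a connected set, and the sets for different roots are disjoint. Contract each of these sets and each selected path. After deleting superfluous vertices and edges, we obtain a bipartite minor in which every selected path has three neighbours in $X_i$. Lemma~\ref{lem:triples} gives $m=\Oh(\rho|X_i|)$.

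By Menger's theorem, a set $Z_i$ of size $\Oh(\rho|X_i|)$ meets all paths in $H-X$ between the two layers. Every vertex of $X$ lies in $X_i$ for $6\rho+3$ values of $i$, which gives the bound on the sum.
\end{proof}

We can now state the scheme as Algorithm~\ref{alg:main}. The constant $c_0$ depends only on $t$ and is fixed in the proof.

\begin{algorithm}[ht]
\caption{Approximation scheme on $K_{3,t}$-minor-free graphs}\label{alg:main}
\KwIn{$G$, strict thresholds $\tau$, profits $p$, a budget $k$, and $0<\eps\le1/2$}
Put $\delta=\eps/3$, and take $\rho$ and $D$ from Lemma~\ref{lem:thin} for the accuracy $\delta$\;
Put $w=4\rho+2$ and $L=\lceil c_0\rho^2/\delta\rceil$\;
\For{$o=0,\dots,L-1$}{
  \For{every $i\equiv o\pmod L$ with $-L<i<n$}{
    Let $C_i=V[i,i+L-1]$ be the \emph{core} and $V_i=V[i-w,i+L+w]$ the \emph{slab}\;
    In $G[V_i]$, keep the thresholds $\tau$ and set the profits outside $C_i$ to zero\;
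    Compute a best $D$-plan in $G[V_i]$ for every bound on the cost, by Lemma~\ref{lem:dp}\;
  }
  Choose one plan per slab, of total cost at most $(1+\eps)k$ and largest total value\;
  Let $S_o$ be the union of the seeds of the chosen plans\;
}
\KwRet a set $S_o$ that maximises $p(\cl(S_o))$
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $G$ be a $K_{3,t}$-minor-free graph with strict thresholds and nonnegative integer profits $p$. Given $k\le n$ and $0<\eps\le1/2$, Algorithm~\ref{alg:main} returns a set $S^*$ with
\[
|S^*|\le(1+\eps)k\qquad\text{and}\qquad p(\cl(S^*))\ge\max_{|S|\le k}p(\cl(S)).
\]
It is deterministic and runs in time $2^{\Oh(\eps^{-1}\log^3(1/\eps))}n^{\Oh(1)}$.
\end{theorem}

\begin{proof}
Every $S_o$ has size at most $(1+\eps)k$. For a fixed offset $o$, the cores partition $V(G)$, so $p(\cl(S_o))$ is at least the total value of the chosen plans. Let $S$ be an optimal set of at most $k$ seeds, and put $H=G[\cl(S)]$. It suffices to exhibit, for some offset, plans of total cost at most $(1+\eps)k$ and total value $p(V(H))$.

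\smallskip\noindent\textbf{The plans.}
Apply Lemma~\ref{lem:thin} to the cascade $(H,S)$, obtaining $X\supseteq S$ with $|X|\le(1+\delta)k$. Apply Lemma~\ref{lem:band} to $H$ and $X$. For an offset $o$, put
\[
X^o=X\cup\bigcup_{i\equiv o\ (\mathrm{mod}\ L)}\big(Z_{i-w}\cup Z_i\big).
\]
Consider a slab $V_i$ of this offset. Let $Y_i$ be the union of the components of $H-X^o$ that meet the core $C_i$. Because of $Z_{i-w}$ and $Z_{i+L}$, such a component reaches neither layer $i-w$ nor layer $i+L+w$. So $Y_i$ and all its neighbours in $H$ lie in $V_i$, and each of these neighbours belongs to $Y_i$ or to $X^o$.

Order $Y_i$ as in the cascade. Every $v\in Y_i$ has $\tau(v)\le d_H(v)\le D$. It has at least $\tau(v)$ earlier neighbours in $H$, and each of them is in $X^o\cap V_i$ or earlier in $Y_i$. Thus $X^o\cap V_i$ and $Y_i$ form a $D$-plan in $G[V_i]$. Its value is $p(V(H)\cap C_i)$, and these values sum to $p(V(H))$.

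\smallskip\noindent\textbf{Their cost.}
We take $c_0$ large enough that $L>2w$. Then every vertex lies in at most two slabs of a given offset, and it lies in two for at most $2w+1$ of the $L$ offsets. Each set $Z_i$ is used for at most two offsets. Averaged over the offsets, the total cost $\sum_i|X^o\cap V_i|$ is therefore at most
\[
|X|+\frac{2w+1}{L}\,|X|+\frac4L\sum_{i\in\mathbb Z}|Z_i|=\Big(1+\Oh\big(\rho^2/L\big)\Big)|X| .
\]
For a sufficiently large $c_0$, this is at most $(1+\delta)|X|\le(1+\delta)^2k\le(1+\eps)k$. Some offset does at least as well as the average.

\smallskip\noindent\textbf{Running time.}
Consider a slab within one component of $G$. Delete all later layers and contract all earlier layers into the root. In the resulting minor, every vertex is within distance $\Oh(L)$ of the root. By (F2), the slab has treewidth $\Oh(L)$.

Each call to Lemma~\ref{lem:dp} thus takes time
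\[
(LD)^{\Oh(L)}n^{\Oh(1)}=2^{\Oh(\eps^{-1}(\log(1/\eps)+\lambda)^3)}n^{\Oh(1)} .
\]
There are $\Oh(L+n)$ calls. Choosing one plan per slab is a multiple-choice knapsack problem with budget $\Oh(n)$, which takes polynomial time. The claimed bound follows from~\eqref{eq:absorb} with $x=1/\eps$.
\end{proof}

\begin{corollary}\label{cor:eptas}
On $K_{3,t}$-minor-free graphs with strict thresholds, and in particular on planar graphs with strict thresholds, the following hold.
\begin{enumerate}
\item There is an $\mathsf{EPTAS}$ with running time $2^{\Oh(\eps^{-1}\log^3(1/\eps))}n^{\Oh(1)}$ for finding the fewest seeds that convert all vertices, a prescribed set of vertices, or a prescribed number of vertices.
\item A set of at most $k$ seeds that converts the largest number of vertices can be found exactly in time $2^{\Oh(k\log^3k)}n^{\Oh(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
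Each goal in the first statement has the form $p(\cl(S))\ge q$ with profits in $\{0,1\}$. Run Algorithm~\ref{alg:main} for $k=0,1,\dots,n$, and return the first set that meets the goal. This happens at the latest when $k$ equals the optimum. For the second statement, take $k\ge1$, unit profits and $\eps=1/(k+1)$.
\end{proof}

\section{Conclusion}

In a planar network, an opinion that spreads only through strict local majorities stays very close to its seeds. As a result, the smallest minority that can take over the network can be approximated almost as efficiently as a minimum vertex cover.

Our algorithms need strict thresholds and equal seed costs. Theorem~\ref{thm:hard} shows that neither assumption can be dropped from the $\mathsf{EPTAS}$ unless $\mathsf{FPT}=\mathsf{W}[1]$. It does not rule out a $\mathsf{PTAS}$. Whether planar \textsc{Target Set Selection} with arbitrary thresholds has a $\mathsf{PTAS}$, or even a constant-factor approximation, remains open.

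\end{document}
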